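# On the Size of the Pareto Frontier in the Verification of Strong Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying a *strong Nash equilibrium* (SNE) requires locating a payoff vector relative to a Pareto frontier. When $n$ agents with $m>n$ actions each randomize independently, $n$ actions per agent suffice to reach the frontier. This leaves $\Theta(m^{n^2})$ candidate supports, and we ask how many of them a single game can need. For every fixed $n\ge2$, we show that a constant fraction can be indispensable, although the game has only $nm^n$ payoffs. We deduce that polynomial constraints on the expected utilities alone need total degree $\Theta(m^{n^2})$, in the worst case, to express weak Pareto efficiency. With two agents, the frontier can have $\Omega(m^4)$ arcs, which is tight up to a factor $\log^*m$. Finally, the part of the frontier reached by one given support and by no other can have $m^{n^3-O(n^2)}$ connected components.

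## 1. Introduction

A Nash equilibrium (NE) is *strong* if no coalition has a deviation that benefits all its members [2]. In particular, its payoffs must lie on the Pareto frontier. If the agents can correlate their actions, the frontier comes from a polytope with at most $m^n$ vertices. In an SNE they randomize independently, and the frontier is in general curved and non-convex.

Gatti, Rocco and Sandholm [6] showed that verification is nevertheless polynomial for fixed $n$. They use a result of Hansen et al. [8], based on Shapley and Snow [10], by which $n$ actions per agent suffice. Their algorithm examines all $\binom mn^n$ supports of that size. They also ask whether the SNE conditions can be written as finitely many constraints. Quantifier elimination gives such constraints in principle. Berthelsen and Hansen [4] showed that SNE existence is $\exists\mathbb R$-complete for fixed $n\ge3$, correcting the $\mathcal{NP}$-membership claim of [6]. Other work concerns hard instances and smoothed complexity of SNE finding [7], and the rarity of mixed SNEs [5]. On the geometric side, Tu and Juang [12] showed that all extreme points of the set of achievable payoffs come from pure profiles.

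These results do not say how large the frontier is. The frontiers drawn in [6] have a handful of pieces. In general, the $\Theta(m^{n^2})$ subgames overlap heavily, so one might expect almost all of them to be hidden by others. We know of no earlier lower bound beyond the observation that all $m^n$ outcomes can be efficient. We prove the following for fixed $n\ge2$ and $m>n$.

- *Essential supports.* There is a game in which at least $\lfloor m/n\rfloor^{n^2}$ of the supports examined in [6] each reach an efficient payoff vector that none of the others reaches (Theorem 3.2). This is optimal up to a constant factor. The payoffs have $O(\log m)$ bits, and the property survives small perturbations.
- *Constraints.* Any Boolean combination of polynomial constraints on the expected utilities that characterizes weak Pareto efficiency has total degree $\Omega(m^{n^2})$ in the worst case. Total degree $O(m^{n^2})$ always suffices (Theorem 4.1).
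- *Two agents.* Covering the efficient payoffs can require $\lfloor m^2/4\rfloor^2$ different lines and parabolas. The frontier always splits into $O(m^4\log^*m)$ arcs of such curves (Corollary 4.2).
- *Connected components.* The part of the frontier reached only by a given support can have $\Omega(m^{n(n-1)^2})$ components, and always has $O(m^{n^2(n-1)})$ (Theorem 5.1).

All the bounds are unconditional. They measure the whole frontier, and are not lower bounds on the time needed to verify one profile.

## 2. Game-theoretic preliminaries

A game has $n\ge2$ agents with disjoint sets of $m>n$ actions. An *outcome* $(a_1,\dots,a_n)$ specifies one action per agent. An *array* $g$ is a function on outcomes, and $g(\mathbf x)$ is its expectation under the profile $\mathbf x$ of independent mixed strategies. The utility arrays are $U=(U_1,\dots,U_n)$. The *support* of $\mathbf x$ is the set of all actions played with positive probability. Inequalities between vectors are coordinatewise, and constants in bounds in $m$ may depend on $n$.

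A profile $\mathbf x$ is *weakly Pareto efficient* if no profile gives every agent strictly more. It is *strongly Pareto efficient* if $U(\mathbf y)\ge U(\mathbf x)$ implies $U(\mathbf y)=U(\mathbf x)$.

An *$n$-support* is a set $S$ containing exactly $n$ actions of each agent. For $v\in\mathbb R^n$, let
$$\gamma(v)=\max_{\mathbf x}\min_i\,\bigl(U_i(\mathbf x)-v_i\bigr),$$
and let $\gamma_S(v)$ be the same maximum over profiles with support contained in $S$. These functions are jointly continuous in $v$ and the payoffs. They decrease by $s$ when $s\mathbf 1$ is added to $v$.

**Lemma 2.1** ([8, 10]). *For every profile $\mathbf y$ there is a profile $\mathbf x$ with $U(\mathbf x)\ge U(\mathbf y)$ that uses at most $n$ actions per agent, all from the support of $\mathbf y$. Hence $\gamma=\max_S\gamma_S$ over all $n$-supports $S$.*

*Proof.* Treat the agents in turn, keeping the others fixed. Over strategies on the current support, maximize $U_1$ subject to not decreasing $U_2,\dots,U_n$. Apart from nonnegativity, this linear program has $n$ constraints. A basic optimal solution therefore uses at most $n$ actions. $\Box$

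The *frontier* is $F=\{v:\gamma(v)=0\}$, the boundary of the set of strictly dominated vectors. A profile $\mathbf x$ is weakly Pareto efficient exactly when $U(\mathbf x)\in F$. The *cell* of an $n$-support $S$ is
$$F_S=\{v\in F:\ \gamma_{S'}(v)<0\text{ for every $n$-support }S'\neq S\}.$$
Cells are disjoint and relatively open in $F$. We call $S$ *essential* if $F_S\ne\emptyset$.

To parametrize $F$, index the coordinates of $t\in\mathbb R^{n-1}$ by $2,\dots,n$ and put $Lt=(-\sum_ct_c,\,t_2,\dots,t_n)$. Every $v\in\mathbb R^n$ has a unique expression $v=L\pi(v)+q(v)\mathbf 1$, where $q(v)=\frac1n\sum_iv_i$ and $\pi_c(v)=v_c-q(v)$. The map
$$v(t)=Lt+\gamma(Lt)\mathbf 1$$
is a homeomorphism from $\mathbb R^{n-1}$ onto $F$, and
$$v(t)\in F_S\iff\gamma_S(Lt)>\gamma_{S'}(Lt)\ \text{ for every $n$-support }S'\ne S.\tag{1}$$

Some points of $F$ are not payoff vectors of any profile, but all points of cells are.

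**Lemma 2.2.** *A point $v\in F$ lies in $F_S$ if and only if every profile $\mathbf y$ with $U(\mathbf y)\ge v$ uses all the actions of $S$. In that case, $v$ is the payoff vector of a strongly Pareto efficient profile with support exactly $S$.*

*Proof.* Suppose that such a $\mathbf y$ avoids some $a\in S$. By Lemma 2.1 and $m>n$, some $n$-support $S'$ avoiding $a$ has $\gamma_{S'}(v)\ge0$, so $v\notin F_S$. The converse holds because every $S'\ne S$ omits an action of $S$.

Now let $v\in F_S$, and take any $\mathbf y$ with $U(\mathbf y)\ge v$. Lemma 2.1 gives $\mathbf x$ with $U(\mathbf x)\ge U(\mathbf y)$, and its support must be exactly $S$. It suffices to show that $U(\mathbf x)=v$.

Suppose that $U_j(\mathbf x)>v_j$. Let agent 1 vary her strategy in the $(n-1)$-dimensional simplex on her actions in $S$. The $n-1$ payoffs other than $U_j$ form an affine function of this strategy. If its linear part is invertible, a small move raises all of them, contradicting $\gamma(v)=0$. Otherwise she can keep them constant and move, without decreasing $U_j$, until an action leaves her support. This contradicts the first assertion. $\Box$

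**Example 2.3.** Give every agent an additional action $\bot$, and let every outcome containing a $\bot$ pay $v$. The profile $(\bot,\dots,\bot)$ is an NE, and only the grand coalition can change its payoffs. It is an SNE exactly when $\gamma(v)\le0$ in the original game. If $v$ is slightly below a point of $F_S$, then $\gamma_S(v)>0>\gamma_{S'}(v)$ for all $S'\ne S$. The NE is then not strong, and every profitable deviation uses all of $S$. So a list of $n$-supports that suffices for verification at every $v$ must contain every essential support, even if the list is tailored to the original game.

## 3. Essential supports

We first show how to turn a parametric optimization problem over supports into a game. We then design a problem in which many supports are optimal.

### 3.1 From scores to games

Partition the actions of each agent into nonempty *classes* $1,\dots,n$. Give each action $a$ of class 2 a number $\beta(a)\in[0,\frac12]$, and put $\beta(a)=0$ for all other actions.

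A *transversal* is an $n$-support with one action from each class of each agent. Its *reference profile* $\mathbf x^S$ is defined as follows. An agent whose class-2 action in $S$ is $a$ plays her actions of classes $1,2,3,\dots,n$ with probabilities
$$\frac{1-\beta(a)}n,\quad\frac{1+\beta(a)}n,\quad\frac1n,\ \dots,\ \frac1n .$$

A *score* is a function of a transversal $S$ and a parameter $\theta=(\theta_2,\dots,\theta_n)$ of the form
$$\Phi_\theta(S)=g(\mathbf x^S)+\sum_{c=2}^n\Bigl(\theta_c\,h_c(\mathbf x^S)+\theta_c^2\,f_c(\mathbf x^S)\Bigr).\tag{2}$$
Here $g$ and $h_c$ are arbitrary arrays, and $f_c=\sum_if_{c,i}$, where $f_{c,i}$ depends only on the action of agent $i$. Let $t^\circ=(\frac1n,\dots,\frac1n)\in\mathbb R^{n-1}$.

**Lemma 3.1.** *For every score there is a family of games $G_{\rho,\varepsilon}$ with the following property. Let $S$ be a transversal, and let $\Theta^+,\Theta^-\subset\mathbb R^{n-1}$ be compact. Suppose that $S$ is the unique maximizer of $\Phi_\theta$ for all $\theta\in\Theta^+$, and is not a maximizer for any $\theta\in\Theta^-$. Then, for all sufficiently small $\rho>0$ and all $\varepsilon>0$ sufficiently small in terms of $\rho$,*
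$$v(t^\circ+\rho\theta)\in F_S\ \ (\theta\in\Theta^+),\qquad v(t^\circ+\rho\theta)\notin F_S\ \ (\theta\in\Theta^-).$$
*The payoffs are rational if $\beta$, $\rho$, $\varepsilon$ and the arrays are rational.*

*Proof.* The argument has four steps.

- (*Step 1*) We give each action a position in $\mathbb R^{n-1}$ and express the score through mean positions.
- (*Step 2*) We build a game that rewards the agents for having equal mean positions.
- (*Step 3*) We bound the frontier from below.
- (*Step 4*) We show that profiles on the frontier maximize the score in the limit.

*Step 1.* An action $a$ of class 1 has position $\xi(a)=0$. An action of class $c\ge2$ has position $\xi(a)=\mathbf e_c/(1+\beta(a))$, where $\mathbf e_c$ is a unit vector. Let $\mu_i(\mathbf x)$ be the mean position of agent $i$, and let $T=\{t:\|t-t^\circ\|_\infty<1/(4n^2)\}$.

For a transversal $S'$ and $t\in T$, define a profile $\mathbf x^{S'}(t)$ on $S'$. Each agent plays her action $a$ of class $c\ge2$ with probability $t_c(1+\beta(a))$. Her class-1 action gets the remaining probability, which exceeds $1/(4n)$. All mean positions then equal $t$, and $\mathbf x^{S'}(t^\circ)=\mathbf x^{S'}$.

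Conversely, consider a strategy $y$ with mean position $t\in T$. On each class $c\ge2$, the numbers $y(a)/(t_c(1+\beta(a)))$ form a probability distribution. The restriction of $y$ to class 1 has positive mass, so it can be normalized to a distribution as well. Draw one action from each class independently, and form the strategy just described. Its average is $y$. Multilinearity gives:

> $(*)$ If all mean positions of $\mathbf y$ equal $t\in T$, then for every array $\Psi$, the number $\Psi(\mathbf y)$ is a convex combination of the numbers $\Psi(\mathbf x^{S'}(t))$ over transversals $S'$ contained in the support of $\mathbf y$.

Write $\theta=(t-t^\circ)/\rho$, read agent indices modulo $n$, and define the array
$$\Psi_t=g+\sum_{c=2}^n\theta_c\Bigl(h_c+\sum_i f_{c,i}(a_i)\,\frac{\xi_c(a_{i+1})-1/n}{\rho}\Bigr).$$
It is affine in $t$, so $\Psi_t=g'+\langle t,h'\rangle$ for an array $g'$ and a vector of arrays $h'$.

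Agents $i$ and $i+1$ are independent, and the last fraction has expectation $\theta_c$ under $\mathbf x^{S'}(t)$. Hence $\Psi_t(\mathbf x^{S'}(t))$ is the right side of (2) evaluated at $\mathbf x^{S'}(t^\circ+\rho\theta)$. As $\rho\to0$, it converges to $\Phi_\theta(S')$, uniformly for bounded $\theta$.

Fix $\rho$ so small that the compact sets $T^\pm=t^\circ+\rho\Theta^\pm$ lie in $T$, that $S$ is the unique maximizer of $S'\mapsto\Psi_t(\mathbf x^{S'}(t))$ for $t\in T^+$, and that $S$ is not a maximizer for $t\in T^-$. We use nothing else about $\rho$. The constants in the estimates below may depend on all the data fixed so far.

*Step 2.* Let $\kappa=1/(8n)$. The game has payoffs $U=LP+Q\mathbf 1$, where
$$P=\frac1n\sum_i\xi(a_i)-\frac{\varepsilon}{2\kappa}h',\qquad 
Q=\frac{\kappa}{n(n-1)}\sum_{i\ne j}\langle\xi(a_i),\xi(a_j)\rangle+\varepsilon g' .$$
For a profile $\mathbf x$, put $\bar\mu=\frac1n\sum_i\mu_i$ and $D=\frac1{n(n-1)}\sum_i\|\mu_i-\bar\mu\|_2^2$. By independence,
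$$P(\mathbf x)=\bar\mu-\tfrac{\varepsilon}{2\kappa}h'(\mathbf x),\qquad Q(\mathbf x)=\kappa\|\bar\mu\|_2^2-\kappa D+\varepsilon g'(\mathbf x).$$
Define $E(v)=q(v)-\kappa\|\pi(v)\|_2^2$. Then, uniformly in $\mathbf x$,
$$E(U(\mathbf x))=-\kappa D(\mathbf x)+\varepsilon\Psi_{\bar\mu(\mathbf x)}(\mathbf x)+O(\varepsilon^2).\tag{3}$$

On the convex set $C=\{v:\|\pi(v)\|_1\le2\}$, every partial derivative of $E$ is at least $1/n-4\kappa=1/(2n)$. Therefore
$$E(v')-E(v)\ge\tfrac1{2n}\|v'-v\|_1\qquad\text{for }v\le v'\text{ in }C.\tag{4}$$
The set $C$ contains $v(t)$ for all $t\in T$. For small $\varepsilon$, it also contains $U(\mathbf x)$ for all $\mathbf x$.

*Step 3.* Let $w(t)=Lt+\kappa\|t\|_2^2\mathbf 1$, so that $v=w(\pi(v))+E(v)\mathbf 1$ for every $v$. Take $t\in T^+\cup T^-$ and a transversal $S'$. For small $\varepsilon$, the point $t'=t+\frac{\varepsilon}{2\kappa}h'(\mathbf x^{S'}(t))$ lies in $T$. The profile $\mathbf x=\mathbf x^{S'}(t')$ has $D(\mathbf x)=0$ and $P(\mathbf x)=t+O(\varepsilon^2)$. By (3),
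$$U(\mathbf x)=w(t)+\varepsilon\Psi_t(\mathbf x^{S'}(t))\mathbf 1+O(\varepsilon^2).$$
Consequently, uniformly in $t\in T^+\cup T^-$,
$$E(v(t))=\gamma(w(t))\ge\varepsilon\Psi_t(\mathbf x^{S'}(t))-O(\varepsilon^2).\tag{5}$$

*Step 4.* Consider sequences $\varepsilon_r\to0$, $t_r\to t$ in $T^+\cup T^-$, and $\mathbf y_r\to\mathbf y$, such that $U(\mathbf y_r)\ge v(t_r)$ in $G_{\rho,\varepsilon_r}$. For every transversal $S'$, (3)–(5) give
$$\tfrac1{2n}\|U(\mathbf y_r)-v(t_r)\|_1+\kappa D(\mathbf y_r)\le\varepsilon_r\Bigl(\Psi_{\bar\mu(\mathbf y_r)}(\mathbf y_r)-\Psi_{t_r}(\mathbf x^{S'}(t_r))\Bigr)+O(\varepsilon_r^2).$$
The right side tends to zero. Hence $D(\mathbf y)=0$ and, applying $\pi$, also $\bar\mu(\mathbf y)=t$. So all mean positions of $\mathbf y$ equal $t$.

The left side is nonnegative, so dividing by $\varepsilon_r$ gives $\Psi_t(\mathbf y)\ge\Psi_t(\mathbf x^{S'}(t))$ for every $S'$. By $(*)$, the support of $\mathbf y$ contains a transversal that is a maximizer at $t$.

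Suppose the first conclusion of the lemma failed for arbitrarily small $\varepsilon$. Lemma 2.2 and compactness would give such sequences with $t_r\in T^+$ and with all $\mathbf y_r$ avoiding one fixed action of $S$. This is impossible, since $S$ is the only maximizer at $t$.

If the second conclusion failed, Lemma 2.2 would give such sequences with $t_r\in T^-$ and with all $\mathbf y_r$ supported on $S$. Then $S$ would be a maximizer at $t$, which is also impossible. $\Box$

### 3.2 The number of essential supports

Write $m=k_1+\dots+k_n$ with integers $k_c$ as equal as possible, and put
$$K=(k_1\cdots k_n)^n\ \ge\ \lfloor m/n\rfloor^{n^2}.$$
Since $m>n$, we have $K\ge2$.

**Theorem 3.2.** *Fix $n\ge2$. For every $m>n$ there is a game with at least $K$ essential supports whose payoffs are rationals of $O(\log m)$ bits each. The same supports are essential in all sufficiently close games. Hence the maximum number of essential supports is $\Theta(m^{n^2})$.*

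The proof uses two familiar devices from parametric linear programming: selecting an integer $z$ by maximizing $2\theta z-z^2$, and slightly deforming a product of polytopes (see [1]). The obstacle specific to games is that an array entry sees only one action of each agent, and there are only $n-1$ parameters with which to select $n$ classes. We let class 2 slightly change the probability of class 1. In this way it detects the rounding error left by the choice in class 1.

*Proof.* We construct the score in Step 1 and bound the size of the payoffs in Step 2.

*Step 1.* Give class $c$ of each agent $k_c$ actions. For agent $i$, label them by $\ell(a)=d\,k_c^{\,i-1}$, for $d=0,\dots,k_c-1$. For a transversal, let $z_c$ be the sum of the labels of its $n$ actions of class $c$. The map $S\mapsto(z_1,\dots,z_n)$ is a bijection from the $K$ transversals onto $\prod_c\{0,\dots,k_c^n-1\}$.

Let $M=k_2^n$. For a small $\delta>0$, put $\beta(a)=\delta\ell(a)$ on class 2. For a function $\varphi$, let $[\varphi]_c$ be the array that equals $n^n\varphi(\sum_i\ell(a_i))$ when all $a_i$ are in class $c$, and $0$ otherwise. Its expectation at a reference profile is
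$$\begin{aligned}
[\varphi]_1(\mathbf x^S)&=\varphi(z_1)(1-\delta z_2)+O(\delta^2),\\
[\varphi]_2(\mathbf x^S)&=\varphi(z_2)+O(\delta),\\
[\varphi]_c(\mathbf x^S)&=\varphi(z_c)\qquad(c\ge3),
\end{aligned}$$
where $m$ is fixed and $\delta\to0$. Let $f_{2,i}(a)=n\beta(a)$, so that $f_2(\mathbf x^S)=\delta z_2+O(\delta^2)$.

Define $\Phi_\theta(S)$ as the expectation at $\mathbf x^S$ of
$$2\theta_2[z]_1-[z^2]_1+\theta_2^2f_2-\frac{\delta}{12M^2}[z^3]_2+\sum_{c\ge3}\bigl(2\theta_c[z]_c-[z^2]_c\bigr).$$
This has the form (2). Expanding,
$$\Phi_\theta(S)=\|\theta\|_2^2-(\theta_2-z_1)^2-\sum_{c\ge3}(\theta_c-z_c)^2+\delta\Bigl(z_2(\theta_2-z_1)^2-\frac{z_2^3}{12M^2}\Bigr)+O(\delta^2).\tag{6}$$

Given a transversal $S^*$ with numbers $z_c^*$, choose
$$\theta_2=z_1^*+\frac{z_2^*}{2M},\qquad\theta_c=z_c^*\quad(c\ge3).\tag{7}$$
Since $0\le z_2^*/(2M)<\frac12$, the part of (6) that does not involve $\delta$ is maximized exactly when $z_c=z_c^*$ for all $c\ne2$. Among these transversals, the coefficient of $\delta$ is
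$$\frac{1}{4M^2}\Bigl((z_2^*)^2z_2-\frac{z_2^3}{3}\Bigr).$$
Its unique maximum over $z_2\ge0$ is at $z_2=z_2^*$.

Thus, for all small $\delta$, every transversal is the unique maximizer at its own parameter (7). Apply Lemma 3.1 to each transversal, with $\Theta^+$ consisting of that parameter and $\Theta^-=\emptyset$. For small $\rho$ and $\varepsilon$, all $K$ transversals are essential in the same game. The strict inequalities (1) persist in nearby games. The matching upper bound is the number $\binom mn^n$ of $n$-supports.

*Step 2.* We choose $\delta$, $\rho$ and $\varepsilon$ in this order, subject to the following conditions at the parameters (7):

- for $\delta$, the bounds $\beta\le\frac12$ and the comparisons between two scores;
- for $\rho$, membership in $T$ and the comparisons between two values $\Psi_t(\mathbf x^{S'}(t))$;
- for $\varepsilon$, the individual inequalities in (1).

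Each condition holds for all sufficiently small positive values of its variable, and involves at most two $n$-supports. It is therefore an instance of one of finitely many first-order formulas over the reals, depending only on $n$. Its coefficients are rationals of $O(\log m)$ bits, provided that the earlier choices are.

Eliminate the quantifiers [3], treating the coefficients as variables, and then substitute their values. The condition now depends only on the signs of univariate polynomials of bounded degree with $O(\log m)$-bit coefficients. By Cauchy's bound, the positive roots of the nonzero ones are at least $m^{-O(1)}$. So the condition holds throughout an interval $(0,m^{-O(1)})$.

Each of $\delta,\rho,\varepsilon$ can thus be a power of two with $O(\log m)$ bits. Every payoff is a rational expression of bounded size in these numbers, $M$ and the labels. $\Box$

**Example 3.3.** Let $n=2$ and $m=4$. In each class, agent 1 has labels $0,1$ and agent 2 has labels $0,2$. The transversal $(z_1,z_2)\in\{0,1,2,3\}^2$ wins at $\theta_2=z_1+z_2/8$, so 16 of the 36 subgames of size $2\times2$ are essential. For every $m>2$, the theorem makes more than a quarter of these subgames essential.

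## 4. Constraints describing the frontier

The SNE-finding algorithms of [6] discard dominated solutions by adding constraints on the expected utilities $v_1,\dots,v_n$. We now determine the size of an exact description in these variables.

A *utility test* for a game is a Boolean combination of polynomial equations and inequalities in $v_1,\dots,v_n$ that holds at $U(\mathbf x)$ exactly when $\mathbf x$ is weakly Pareto efficient. Its coefficients may be any real numbers depending on the game. Its *total degree* is the sum of the degrees of its nonzero polynomials.

**Theorem 4.1.** *Fix $n\ge2$ and let $m>n$. Every game has a utility test of total degree $O(m^{n^2})$. There is a game with rational payoffs in which:*

1. *every nonzero polynomial vanishing on the strongly Pareto efficient payoff vectors has at least $K$ pairwise non-proportional irreducible factors;*
2. *every utility test has total degree at least $K$.*

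*Proof.* A profile $\mathbf x$ is weakly Pareto efficient exactly when $\gamma_S(U(\mathbf x))\le0$ for every $n$-support $S$. By quantifier elimination, each condition $\gamma_S(v)\le0$ is a formula of bounded total degree. This proves the upper bound.

For the lower bounds, Step 1 perturbs the game of Theorem 3.2 so that different cells lie on different hypersurfaces. Steps 2 and 3 deduce the two assertions. Throughout, $S$ and $S'$ range over the $K$ transversals.

*Step 1.* Let $H$ denote the payoffs of a game with $n$ actions per agent. The set of pairs $(H,v)$ with $v$ on the frontier of $H$ is semialgebraic and has empty interior. It therefore lies in the zero set of a nonzero polynomial $R(H,v)$. Write $G|S$ for the subgame of $G$ on $S$, with its actions in a fixed order, and $v_G(t)$ for the parametrization of the frontier of $G$.

By Theorem 3.2 and (1), there are a nonempty open set $\mathcal O$ of games and nonempty open sets $T_S\subset\mathbb R^{n-1}$ such that $v_G(t)$ lies in the cell of $S$ for all $(G,t)\in\mathcal O\times T_S$. We claim that, for $S'\ne S$, the open condition
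$$R\bigl(G|S',\,v_G(t)\bigr)\ne0\tag{8}$$
holds on a dense subset of $\mathcal O\times T_S$.

Fix $(G,t)$ and put $v=v_G(t)$. Choose an outcome $o$ of $S$ that is not an outcome of $S'$, and a small $\sigma>0$. By Lemma 2.2, every profile paying at least $v$ gives $o$ positive probability. Hence adding $\sigma$ to all payoffs at $o$ makes $\gamma_S(v)$ positive, and subtracting $\sigma$ makes it negative.

Choose $(H',v')$ with $R(H',v')\neq0$, so close to $(G|S',v)$ that both strict inequalities persist when we replace $G|S'$ by $H'$ and $v$ by $v'$. After this replacement, the intermediate value theorem gives $s\in(-\sigma,\sigma)$ such that adding $s$ at $o$ makes $\gamma_S(v')=0$. Call the resulting game $G'$. It satisfies $G'|S'=H'$.

The pair $(G',\pi(v'))$ can be made arbitrarily close to $(G,t)$, so we may assume that it lies in $\mathcal O\times T_S$. Both $v'$ and $v_{G'}(\pi(v'))$ are then zeros of $\gamma_S$ on the same line parallel to $\mathbf 1$, so they coincide. Thus (8) holds at this pair, proving the claim.

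For each $S$, intersect the sets (8) over all $S'\ne S$ and project to $\mathcal O$. The projections are open and dense, so they contain a common rational game $G$. Put $R_S=R(G|S,\cdot)$. We obtain points $v^S\in F_S$ such that
$$R_S=0\text{ on }F_S,\qquad R_S(v^{S'})\ne0\ \text{ for }S'\ne S.\tag{9}$$
Since $K\ge2$, no $R_S$ is the zero polynomial.

*Step 2.* Let $Z\ne0$ be a polynomial vanishing on these $K$ cells, and let $W=\gcd(Z,R_S)$. If $W(v^S)\ne0$, the coprime polynomials $Z/W$ and $R_S/W$ both vanish on a neighborhood of $v^S$ in $F$. That neighborhood has dimension $n-1$, whereas the common zeros of coprime polynomials in $n$ variables have dimension at most $n-2$.

So $Z$ and $R_S$ share an irreducible factor that vanishes at $v^S$. By (9), it vanishes at no other $v^{S'}$. These $K$ factors are therefore pairwise non-proportional. Assertion 1 follows from Lemma 2.2.

*Step 3.* Let $Z$ be the product of the nonzero polynomials of a utility test. By Step 2, it suffices to show that $Z$ vanishes on each $F_S$.

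Suppose that $Z(v)\neq0$ for some $v=U(\mathbf x)\in F_S$. The test is then true on a neighborhood of $v$. So every profile $\mathbf y$ close to $\mathbf x$ has $U(\mathbf y)\in F$, and hence $U(\mathbf y)\in F_S$. The polynomial $R_S(U(\mathbf y))$ vanishes on a nonempty relatively open set of profiles, and therefore on all profiles. This contradicts (9), because $v^{S'}$ is a payoff vector. $\Box$

With two agents, the factors can be seen as arcs in a drawing of the frontier.

**Corollary 4.2.** *Let $m>2$. The frontier of every $m\times m$ game splits into $O(m^4\log^*m)$ arcs of lines and parabolas. In some rational $m\times m$ game, the strongly Pareto efficient payoffs cannot be covered by fewer than $\lfloor m^2/4\rfloor^2$ lines and parabolas.*

*Proof.* For the lower bound, apply assertion 1 of Theorem 4.1 to the product of the equations of the curves.

For the upper bound, recall the classical shape of a $2\times2$ game. Its payoff map on the unit square has an affine Jacobian determinant. If this determinant is identically zero, all payoffs lie on a line. Otherwise, the boundary of the image is covered by the images of the four sides and of at most one segment of critical points. The latter image lies in a line or a parabola. Frontier points that are not payoff vectors lie on horizontal or vertical segments of the frontier. These frontiers form one semialgebraic family, so each has a bounded number of arcs.

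By Lemma 2.1, $F$ is the upper envelope, in the coordinates $(\pi,q)$, of $O(m^4)$ such arcs. After we merge overlapping arcs of the same curve, any two meet in at most four points. The upper envelope of $N$ continuous functions defined on intervals, with a bounded number of intersections per pair, has $O(N\log^*N)$ pieces [11]. $\Box$

## 5. Connected components of a cell

A support can appear on the frontier, disappear, and appear again. For $n\ge3$, a single cell can have many more components than there are supports. With three agents, for instance, there are $O(m^9)$ supports, and one cell can have $\Omega(m^{12})$ components.

**Theorem 5.1.** *Fix $n\ge2$. Every cell of every game has $O(m^{n^2(n-1)})$ connected components. For all sufficiently large $m$, some rational game has a cell with $\Omega(m^{n(n-1)^2})$ connected components.*

*Proof.* We prove the upper bound in Step 1 and the lower bound in Step 2.

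*Step 1.* By (1) and quantifier elimination, a cell is homeomorphic to a subset of $\mathbb R^{n-1}$ defined by the signs of $s=O(m^{n^2})$ polynomials of bounded degree. The realizations of all sign conditions of such a family have $O(s^{n-1})$ connected components in total [9].

*Step 2.* Let $k=\lfloor(m-n)/(n(n-1))\rfloor\ge2$ and $\beta=0$. Besides its class, each action has a *block* in $\{1,\dots,n\}$ and a *digit* in $\{0,\dots,k-1\}$. In each class, each agent has one action of block 1, with digit 0. She also has one action for each combination of a block $b\ge2$ and a digit. Any remaining actions are copies of an action outside block 1.

For a transversal, let $a_{i,c}$ be the class-$c$ action of agent $i$, and let $d_{i,c}$ be its digit. Call a function of the transversal *local* if it has the form $\varphi(a_{1,c_1},\dots,a_{n,c_n})$ for fixed $c_1,\dots,c_n$. Such a function is the expectation at $\mathbf x^S$ of an array: take $n^n\varphi$ on outcomes with these classes, and $0$ elsewhere. So sums of local functions can serve as $g$ and $h_c$ in (2).

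Call a transversal *valid* if:

- any two of its actions belonging to different agents have the same block;
- $\sum_id_{i,c}\equiv0\pmod k$ for every class $c$.

The number $V$ of violated conditions is a sum of local functions. All actions of a valid transversal lie in one block. Block 1 contains exactly one transversal $S_1$, which is valid.

Let $M=k^{n(n-1)}$ and
$$z=\sum_{i=1}^{n-1}\sum_{c=1}^nk^{(i-1)n+c-1}d_{i,c}.$$
On the valid transversals of each block $b\ge2$, the number $z$ takes every value in $\{0,\dots,M-1\}$. Let $\chi_b$ be the indicator that $a_{1,1}$ is in block $b$.

On valid transversals, both $\chi_bz$ and $\chi_bz^2$ agree with sums of local functions. Indeed, each digit $d_{i,c}$ is local, and so is a product $d_{i,c}d_{j,c'}$ with $i\ne j$. If $i=j$, replace the second factor by the residue of $-\sum_{l\ne i}d_{l,c'}$ modulo $k$, which makes the product local. In each term, the value of $\chi_b$ can be read from $a_{i,c}$.

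Moreover, $\chi_b$ is the expectation of an array that depends only on agent 1, so $-\chi_b$ can serve as $f_b$. Hence there is a score that equals
$$\sum_{b=2}^n\chi_b\Bigl(\tfrac18-(\theta_b-z)^2\Bigr)$$
on valid transversals. Subtract a large rational multiple of $V$, so that every invalid transversal has negative score throughout the cube $[0,M-1]^{n-1}$.

The score of $S_1$ is zero. On $\Theta^+=\{\frac12,\frac32,\dots,M-\frac32\}^{n-1}$, every other transversal has negative score. Let $\Theta^-$ consist of the points of the cube with at least one integer coordinate. At each of them, some transversal has score $\frac18$.

Apply Lemma 3.1. In the coordinates $\theta$, the cell of $S_1$ contains $\Theta^+$ and avoids $\Theta^-$. Each point of $\Theta^+$ is the center of its own unit cube, whose boundary lies in $\Theta^-$. So the cell has at least $(M-1)^{n-1}=\Omega(m^{n(n-1)^2})$ components. $\Box$

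## 6. Conclusions and future work

We determined, for every fixed number of agents, the order of the largest number of supports needed to reach the Pareto frontier with independent randomization. The list enumerated in [6] cannot be shortened by more than a constant factor in the worst case, even with full knowledge of the game. The same order, $m^{n^2}$, is the worst-case total degree of a description of weak efficiency in terms of expected utilities. For three or more agents, the number of connected pieces can be larger still.

We leave the following questions open.

**Question 6.1.** What is the largest asymptotic fraction of essential supports? With two agents, is it greater than $1/4$?

**Question 6.2.** What is the right exponent in Theorem 5.1? Can the factor $\log^*m$ be removed from Corollary 4.2?

**Question 6.3.** How much smaller can a description of weak Pareto efficiency be if it may use the strategies or auxiliary variables? Theorem 4.1 does not cover such descriptions.
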